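# Exact conditions and optimal orders for the semismoothness of superposition operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider operators $\Psi(y)=\psi(F(y))$, where $\psi$ is Lipschitz and semismooth and $F$ is continuously differentiable from a Banach space into $L^r(\Omega)^m$. We replace the norm gap and the decrease condition in Ulbrich's semismoothness theorem by weaker conditions on the linear operator $F'(y)$, and we prove converses. For convex or concave $\psi$, some generalized differential makes $\Psi$ semismooth on an open set if and only if a fixed projection of $F'(y)$ is equi-integrable throughout that set. For the Fischer–Burmeister, max and min functions, $0<\beta<1$, and $\beta$-Hölder continuous $F'$, semismoothness of order $\beta$ is equivalent to a weak-type estimate in single directions. If $F'(y)$ maps into a Sobolev space and a localized decrease condition holds, we obtain an explicit order. For the max operator from $H^1$ to $L^2$ at a function with a regular zero set in dimension $n\ge2$, this order is $\min\{1/2,2/n\}$ and is optimal, whereas the $L^q$ theory gives at most $2/(3n-2)$. Under the same kind of condition, Newton's method for the penalized obstacle problem converges locally q-quadratically in the energy norm for $2\le n\le4$.

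**Key words.** semismoothness, superposition operators, norm gap, generalized differentials, trace inequalities, Newton-like methods

**AMS subject classifications.** 49M15, 49J52, 47H30, 46E35, 90C33

## 1. Introduction

Semismoothness, due to Mifflin [9] and Qi and Sun [10], is the property behind the fast local convergence of Newton's method for nonsmooth equations. Ulbrich [12] carried it over to operators

$$\Psi:Y\to L^r(\Omega),\qquad \Psi(y)(\omega)=\psi\big(F(y)(\omega)\big).\tag{1.1}$$

Here $Y$ is a real Banach space, $\Omega\subset\mathbb R^n$ is bounded and open, $1\le r<\infty$, $\psi:\mathbb R^m\to\mathbb R$ is Lipschitz and semismooth, and $F:Y\to L^r(\Omega)^m$ is continuously differentiable. His main result [12, Thm. 5.2] is the estimate

$$\sup_{M\in\partial_s\Psi(y+s)}\|\Psi(y+s)-\Psi(y)-Ms\|_{L^r}=o(\|s\|_Y)\quad\text{as }s\to0\tag{1.2}$$

for a pointwise defined differential $\partial_s\Psi$. It requires a *norm gap*: $F$ must be locally Lipschitz into $L^q(\Omega)^m$ for some $q>r$. The second part of that theorem assumes in addition that $\psi$ is $\alpha$-order semismooth, that $F'$ is $\alpha$-Hölder continuous, and that

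$$\mu(\Omega_\varepsilon)=O(\varepsilon^\gamma)\quad\text{as }\varepsilon\downarrow0.\tag{1.3}$$

Roughly, $\Omega_\varepsilon$ is the set where $F(y)$ is $\varepsilon$-close to a kink of $\psi$. The remainder is then $O(\|s\|_Y^{1+\beta})$ with

$$\beta=\min\Big\{b_L,\frac{\alpha\gamma\nu}{\alpha+\gamma\nu}\Big\},\qquad b_L=\frac{\gamma\nu}{1+\gamma/q},\qquad \nu=\frac1r-\frac1q.\tag{1.4}$$

The closest later work is that of Schiela [11]. He relaxed the assumptions, brought in compactness, and sharpened the order by means of distribution functions. See also the monograph [13] and, for operators with convexity properties, [3, 5]. Improvements of the order have a natural limit: by [12, Ex. 5.10], an $L^q$-bound and (1.3) alone cannot give an order above $b_L$. The known examples [8], [12, Ex. 5.9] also show that the standard differentials can fail without a norm gap. They do not identify the weakest substitute for the gap, and they do not exclude other differentials.

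This paper has three main results.

1. Theorem 4.1 proves (1.2) and its higher-order version without any $L^q$-assumption. The hypotheses involve only $F'(y)$ and a modulus of continuity of $F'$. For positive orders they need to be checked only in one direction at a time.
2. Theorem 4.2 shows that these hypotheses are necessary, even if $\partial_s\Psi$ is replaced by any other differential for which $\Psi$ is semismooth near $y$. The first converse covers all convex and concave $\psi$. The converses for positive orders cover, among others, the Fischer–Burmeister, max and min functions and, at bounded $F(y)$, projections onto intervals.
3. Theorem 5.1 passes the limit $b_L$ when $F'(y)$ maps into a Sobolev space and (1.3) holds in a localized form. For integer smoothness and codimension, the new exponent cannot be increased.

To our knowledge, the converses and the Sobolev exponents are new. We claim no novelty for the order $\min\{\alpha,b_L\}$, which we recover on the way and regard as part of the theory of [11, 12]. Our category argument has a finite-dimensional relative: maps that admit a semismooth derivative are differentiable almost everywhere [7]. The Sobolev estimates adapt the method of Adams's trace theorem [1].

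Sections 2 and 3 contain the definitions and assumptions. Section 4 proves the general theorem and its converses. Section 5 derives explicit orders and shows their sharpness. Section 6 treats Newton's method.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\mu$ for Lebesgue measure, $B_R$ for a ball of radius $R$ in $\mathbb R^n$, and $t_+=\max\{0,t\}$. The norm of $Y$ is $\|\cdot\|$, and $\|\cdot\|_r$ is the $L^r$-norm. The letter $C$ and the symbols $\lesssim$, $\gtrsim$ refer to positive constants that may change between occurrences. The space $H^{k,p}$, the Bessel kernel $G_k$ and the capacity $\operatorname{Cap}$ are recalled in the Appendix.

## 2. Residuals in finite dimensions

Let $\psi:\mathbb R^m\to\mathbb R$ be Lipschitz of rank $L$ and directionally differentiable, and let $\partial\psi$ be its generalized gradient [6]. We use the two residuals

$$\rho(x,h)=\max_{\zeta\in\partial\psi(x+h)}|\psi(x+h)-\psi(x)-\zeta\cdot h|,\qquad \rho_B(x,h)=|\psi(x+h)-\psi(x)-\psi'(x;h)|.$$

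The function $\psi$ is *semismooth* if $\rho(x,h)=o(|h|)$ as $h\to0$ for every $x$. We always have $\rho(x,h)\le2L|h|$. The function $\rho$ is upper semicontinuous [12, Lem. 5.8], and $\rho_B$ is Borel measurable.

Directions along which $\psi$ is affine play no role. Let $P$ be the orthogonal projector onto

$$\operatorname{span}\{\zeta-\zeta':\ \zeta\in\partial\psi(x),\ \zeta'\in\partial\psi(x'),\ x,x'\in\mathbb R^m\}.$$

Fix $\zeta_0\in\partial\psi(0)$. All generalized gradients of $\psi_0(x)=\psi(x)-\zeta_0\cdot x$ lie in the range of $P$, so the mean value theorem gives $\psi_0=\psi_0\circ P$. Since $\psi$ and $\psi_0$ have the same residuals,

$$\rho(x,h)=\rho(x,Ph),\qquad\rho_B(x,h)=\rho_B(x,Ph).\tag{2.1}$$

**Lemma 2.1.** *Let $\psi$ be convex and Lipschitz. Then there are $c_0,C>0$ such that, for all $x,h$,*

$$\rho(x,h)\le\rho_B(x,2h),\tag{2.2}$$

$$\psi(x+h)+\psi(x-h)-2\psi(x)\ge c_0|Ph|-C(1+|x|).\tag{2.3}$$

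*Proof.* For $\zeta\in\partial\psi(x+h)$, the subgradient inequality gives

$$0\le\zeta\cdot h-\psi(x+h)+\psi(x)\le\psi(x+2h)-2\psi(x+h)+\psi(x)=\rho_B(x,2h)-2\rho_B(x,h).$$

This proves (2.2). If $P=0$, then (2.3) is clear. Otherwise choose a basis $\zeta_i-\zeta_i'$ of the range of $P$ consisting of differences of subgradients. Use the affine minorant with slope $\zeta_i$ at $x+h$ and the one with slope $\zeta_i'$ at $x-h$. This bounds the left side of (2.3) from below by $(\zeta_i-\zeta_i')\cdot h-C(1+|x|)$. The left side is even in $h$, and $\max_i|(\zeta_i-\zeta_i')\cdot h|\ge c_0|Ph|$. ∎

## 3. Assumptions and generalized differentials

**Assumption 3.1.** The operator $F:Y\to L^r(\Omega)^m$ is continuously Fréchet differentiable. The function $\psi$ is Lipschitz of rank $L$ and semismooth.

For positive orders we add a condition at the point $y$ under consideration.

**Assumption 3.2.** For a given $\beta>0$,

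$$\eta(\delta):=\sup_{\|s\|\le\delta}\|F'(y+s)-F'(y)\|_{Y,L^r}=O(\delta^\beta)\quad\text{as }\delta\downarrow0.$$

Throughout, we abbreviate

$$u=F(y),\qquad A=A(y)=PF'(y).$$

As in [12], $\partial_s\Psi(y)$ consists of the operators $s\mapsto\zeta\cdot F'(y)s$, where $\zeta$ is a measurable selection of $\partial\psi(F(y))$. Such selections exist [12, Lem. 4.7].

**Definition 3.3.** A *generalized differential* on an open set $U\subset Y$ is any multifunction $\mathcal G:U\rightrightarrows\mathcal L(Y,L^r)$ with nonempty values.

(a) $\Psi$ is *$\mathcal G$-semismooth* at $y$ if (1.2) holds with $\mathcal G$ in place of $\partial_s\Psi$. It is so *of order $\beta$* if the remainder is $O(\|s\|^{1+\beta})$. For $\mathcal G=\partial_s\Psi$ we omit the prefix.

(b) $\mathcal G$ is *consistent* on $U$ if, for every $z\in U$ and every fixed $s\in Y$,

$$\sup_{M\in\mathcal G(z+ts)}\|\Psi(z+ts)-\Psi(z)-tMs\|_r=o(t)\quad\text{as }t\downarrow0.$$

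If $\Psi$ is $\mathcal G$-semismooth on $U$, then $\mathcal G$ is consistent on $U$. Any converse theorem needs a requirement of this kind, because a differential can always be tailored to a single known point [4].

**Definition 3.4.** For $B\in\mathcal L(Y,L^r(\Omega)^m)$ let

$$D(B)=\lim_{\tau\downarrow0}\ \sup\{\|\mathbf 1_EBs\|_r:\ \|s\|\le1,\ \mu(E)\le\tau\}.$$

We call $B$ *equi-integrable* if $D(B)=0$.

Note that $|D(B)-D(B')|\le\|B-B'\|_{Y,L^r}$. Compact operators are equi-integrable, and so are bounded operators into $L^q$ with $q>r$.

**Definition 3.5.** Fix $y\in Y$. The inequalities below are required for almost all $\omega$ and all indicated $h$.

(a) A *majorant* at $y$ is a function $g:\Omega\times\mathbb R^m\to[0,\infty)$ that is measurable in $\omega$, convex in $h$, and Lipschitz in $h$ with a rank $L_g$ independent of $\omega$, and that satisfies $g(\omega,0)=0$ and $\rho(u(\omega),h)\le g(\omega,h)$ for all $h$. We write $g(v)$ for $\omega\mapsto g(\omega,v(\omega))$.

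(b) For $\alpha>0$, an *$\alpha$-radius* at $y$ is a measurable function $d:\Omega\to(0,\infty]$ with

$$\rho(u(\omega),h)\le C_0|h|\min\{1,(|h|/d(\omega))^\alpha\}\quad\text{for all }h.$$

(c) The radius is *exact* if there are $0<c_1<c_2$ and $c_3>0$ such that

$$\rho_B(u(\omega),h)+\rho_B(u(\omega),-h)\ge c_3d(\omega)\quad\text{whenever }h=Ph\text{ and }c_1d(\omega)<|h|\le c_2d(\omega).$$

**Example 3.6.** (a) Consider the Fischer–Burmeister function $\phi_{FB}(x)=|x|-x_1-x_2$, for which $P=I$. Let $d=|u|$ where $u\ne0$, and $d=\infty$ elsewhere. This is a $1$-radius, because $\rho(0,\cdot)=0$ and the Hessian at $x\neq0$ has norm $1/|x|$. It is exact, because for $x\ne0$ and $|h|>2|x|$,

$$\rho_B(x,h)+\rho_B(x,-h)=|x+h|+|x-h|-2|x|\ge2|x|.$$

(b) Let $m=1$, and let $\psi$ be piecewise affine with finitely many kinks. Let $d(\omega)$ be the distance from $u(\omega)$ to the nearest kink different from $u(\omega)$, and $d(\omega)=\infty$ if there is none. Since $\rho(u,h)=0$ for $|h|<d$, this is an $\alpha$-radius for every $\alpha$.

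If the step $h$ passes the nearest kink and no further one, then $\rho_B(u,h)=J(|h|-d)$, where $J$ is the absolute jump of the slope. Hence $d$ is exact if there is only one kink, as for $\psi(x)=x_+$. It is also exact if there are several kinks and $u$ is bounded: take $1<c_1<c_2$ with $(c_2-1)\|d\|_\infty$ smaller than the distance between any two kinks.

(c) Since $\min\{x_1,x_2\}=x_1-(x_1-x_2)_+$, the min function has the exact $\alpha$-radius $d=|u_1-u_2|$ for every $\alpha$, with zero values replaced by $\infty$.

(d) In [12], $\Omega_\varepsilon$ is the measurable set of all $\omega$ such that $\rho(u(\omega),h)>\varepsilon^{-\alpha}|h|_1^{1+\alpha}$ for some $h$ with $\ell^1$-norm $|h|_1\le\varepsilon$. These sets increase with $\varepsilon$. Put $d(\omega)=\inf\{\varepsilon:\omega\in\Omega_\varepsilon\}$. Then $\rho(u,h)\le d^{-\alpha}|h|_1^{1+\alpha}$ for $|h|_1<d$, and $\{d\le\varepsilon\}\subset\Omega_{2\varepsilon}$. Under (1.3), $d$ is therefore positive almost everywhere and is an $\alpha$-radius with $\mu(\{d\le\varepsilon\})\lesssim\varepsilon^\gamma$.

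## 4. Semismoothness in function spaces

We begin with the sufficient conditions.

**Theorem 4.1.** *Let Assumption 3.1 hold and let $y\in Y$.*

(a) *If $A$ is equi-integrable, then $\Psi$ is semismooth at $y$.*

(b) *Let Assumption 3.2 hold, and let $g$ be a majorant at $y$ such that, for each fixed $s\in Y$,*

$$\|g(tAs)\|_r=O(t^{1+\beta})\quad\text{as }t\downarrow0.\tag{4.1}$$

*Then $\Psi$ is semismooth of order $\beta$ at $y$.*

(c) *Let Assumption 3.2 hold, and let $d$ be an $\alpha$-radius at $y$ such that, for each fixed $s\in Y$,*

$$H_s(\tau):=\int_{\{|As|>\tau d\}}d^{\,r}\,d\mu=O\big(\tau^{-(1+b)r}\big)\quad\text{as }\tau\to\infty.\tag{4.2}$$

*If $\beta\le\min\{\alpha,b\}$ and $\beta<\max\{\alpha,b\}$, then $\Psi$ is semismooth of order $\beta$ at $y$.*

The constants in (4.1) and (4.2) may depend on $s$. The next theorem contains the converses.

**Theorem 4.2.** *Let Assumption 3.1 hold and let $U\subset Y$ be open.*

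(a) *If $\psi$ is convex or concave, the following are equivalent:*

- (i) *$A(y)$ is equi-integrable for all $y\in U$.*
- (ii) *$\Psi$ is semismooth at all $y\in U$.*
- (iii) *There is a generalized differential $\mathcal G$ such that $\Psi$ is $\mathcal G$-semismooth at all $y\in U$.*

(b) *Let Assumption 3.2 hold at $y\in U$. Then each of the following statements implies the next:*

- (iv) *$\Psi$ is semismooth of order $\beta$ at $y$.*
- (v) *$\Psi$ is $\mathcal G$-semismooth of order $\beta$ at $y$ for some $\mathcal G$ that is consistent on $U$.*
- (vi) *For each fixed $s\in Y$, $\|\rho_B(u,tAs)\|_r=O(t^{1+\beta})$ as $t\downarrow0$.*

*They are equivalent if $\psi$ is convex or concave and, for almost all $\omega$, either $\psi$ is differentiable at $u(\omega)$ or $\rho_B(u(\omega),\cdot)=0$.*

(c) *Let Assumption 3.2 hold at $y\in U$, and let $d$ be an exact $\alpha$-radius at $y$ with $\alpha>\beta$. Then each of* (iv)–(vi) *is equivalent to* (4.2) *with $b=\beta$.*

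The last condition in (b) holds at every point for the Fischer–Burmeister, max and min functions. Part (c) needs no convexity.

**Remark 4.3.** If $F$ is locally Lipschitz into $L^q$, then Fatou's lemma, applied to difference quotients, gives $F'(y)\in\mathcal L(Y,L^q(\Omega)^m)$. Thus Theorem 4.1(a) contains [12, Thm. 5.2(a)]. The second part of that theorem is recovered in Remark 5.2.

**Example 4.4 (Application to complementarity problems).** Let $Y$ be continuously embedded in $L^r(\Omega)$, and let $Z:Y\to L^r(\Omega)$ be continuously differentiable. The problem $y\ge0$, $Z(y)\ge0$, $yZ(y)=0$ is equivalent to $\Psi(y)=0$ with $\psi=\phi_{FB}$ and $F(y)=(y,Z(y))$. Here $As=(s,Z'(y)s)$.

For $Y=L^r(\Omega)$ we have $D(A)\ge1$. Hence, whatever $Z$ is, no generalized differential makes $\Psi$ semismooth on a nonempty open set.

Now let $Y$ be the Orlicz space with Young function $t^r\log(e+t)$. Its embedding into $L^r$ is equi-integrable by de la Vallée Poussin's criterion. It is not compact, and $Y\not\subset L^q$ for every $q>r$. Nevertheless, $\Psi$ is semismooth at every $y$ at which $Z'(y)$ is equi-integrable.

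Positive orders do force extra integrability. Let $0<\beta<1$, let Assumption 3.2 hold, and let $\Psi$ be semismooth of order $\beta$ at $y$. By Theorem 4.2(c), every $As$ belongs to weak $L^{(1+\beta)r}$ on each set $\{1/N\le|u|\le N\}$.

### 4.1. Proof of Theorem 4.1

The first lemma reduces the problem to the linear operator $A$.

**Lemma 4.5.** *Let Assumption 3.1 hold and let $g$ be a majorant at $y$. For all $M\in\partial_s\Psi(y+s)$,*

$$\|\Psi(y+s)-\Psi(y)-Ms\|_r\le\|g(As)\|_r+(L_g+2L)\,\eta(\|s\|)\|s\|.$$

*Proof.* Put $v=F(y+s)-F(y)$. Then

$$\|v-F'(y)s\|_r\le\eta(\|s\|)\|s\|,\qquad\|v-F'(y+s)s\|_r\le2\eta(\|s\|)\|s\|.$$

By (2.1), almost everywhere,

$$|\Psi(y+s)-\Psi(y)-Ms|\le\rho(u,Pv)+L|v-F'(y+s)s|.$$

Finally, $\rho(u,Pv)\le g(Pv)\le g(As)+L_g|v-F'(y)s|$. ∎

**Lemma 4.6.** *Let Assumption 3.1 hold. At every $y$ there is a majorant $g(\omega,h)=g_0(\omega,|h|)$ such that $g_0(\omega,\cdot)$ is nondecreasing and $g_0(\omega,t)=o(t)$ as $t\downarrow0$. In particular, $\partial_s\Psi$ is consistent on $Y$.*

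*Proof.* Set

$$\sigma(x,\tau)=\sup_{0<|h|\le\tau}\frac{\rho(x,h)}{|h|}\le2L,\qquad g_0(\omega,t)=\int_0^{2t}\sigma(u(\omega),\tau)\,d\tau.$$

The supremum over each compact shell $1/j\le|h|\le\tau$ is upper semicontinuous in $x$. Hence $\sigma(\cdot,\tau)$ is Borel measurable, and $g_0(\cdot,t)$ is measurable as a limit of Riemann sums.

Since $\sigma$ is nondecreasing in $\tau$, the function $g_0(\omega,\cdot)$ is convex, nondecreasing, and Lipschitz of rank $4L$. Moreover,

$$t\sigma(u,t)\le g_0(\cdot,t)\le2t\sigma(u,2t).$$

The first inequality shows that $g$ is a majorant. The second one and the semismoothness of $\psi$ give $g_0(\omega,t)=o(t)$. For fixed $s$, dominated convergence yields $\|g(tAs)\|_r=o(t)$. Consistency now follows from Lemma 4.5. ∎

*Proof of Theorem 4.1.* **(a)** Take $g$ from Lemma 4.6. For $\|w\|\le1$ and $t,N>0$,

$$t^{-1}\|g(tAw)\|_r\le L_g\|\mathbf 1_{\{|Aw|>N\}}Aw\|_r+t^{-1}\|g_0(\cdot,tN)\|_r.$$

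We have $\mu(\{|Aw|>N\})\le(\|A\|/N)^r$. By equi-integrability, the first term tends to zero as $N\to\infty$, uniformly in $w$. For fixed $N$, the second term tends to zero as $t\downarrow0$ by dominated convergence. Thus $\|g(As)\|_r=o(\|s\|)$, and Lemma 4.5 applies.

**(b)** For $N\in\mathbb N$ define

$$K_N=\{s\in Y:\ \|g(\pm tAs)\|_r\le Nt^{1+\beta}\text{ for all }t\in(0,1]\}.$$

These sets are symmetric. They are closed because $g$ is Lipschitz, and convex because $g$ is convex and nonnegative. By (4.1) and the bound $g(v)\le L_g|v|$, they cover $Y$.

By Baire's theorem, some $K_N$ has an interior point. By symmetry and convexity, it contains a closed ball of radius $\delta>0$ about $0$. For $0<\|s\|\le\delta$, apply the defining inequality to $\delta s/\|s\|$ with $t=\|s\|/\delta$. This gives

$$\|g(As)\|_r\le N(\|s\|/\delta)^{1+\beta}.$$

Lemma 4.5 and Assumption 3.2 yield the assertion.

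**(c)** The function

$$g(\omega,h)=C_0\int_0^{2|h|}\min\{1,(\tau/d(\omega))^\alpha\}\,d\tau$$

is a majorant, and $g(\omega,h)\lesssim|h|\min\{1,(|h|/d(\omega))^\alpha\}$. Fix $s$, put $v=As$, and let $0<t\le1/2$.

For $\tau\ge1$ we have $H_s(\tau)\le\|v\|_r^r$. Therefore (4.2) gives $H_s(2^j)\lesssim2^{-j(1+b)r}$ for all $j\ge0$. On $\{|v|\le d\}$ we have $g(tv)\lesssim t^{1+\alpha}|v|$. On $\{2^jd<|v|\le2^{j+1}d\}$ we have

$$g(tv)\lesssim d\,\min\{2^jt,(2^jt)^{1+\alpha}\}.$$

Summation over $j\ge0$ yields

$$\|g(tv)\|_r^r\lesssim t^{(1+\alpha)r}\Big(1+\sum_{1\le 2^j\le1/t}2^{j(\alpha-b)r}\Big)+t^r\sum_{2^j>1/t}2^{-jbr}.$$

The right side is $O(t^{(1+\min\{\alpha,b\})r})$ if $\alpha\ne b$, and $O(t^{(1+\alpha)r}\log(1/t))$ if $\alpha=b$. In both cases (4.1) holds, and (b) applies. ∎

### 4.2. Proof of Theorem 4.2

A concave $\psi$ can be replaced by $-\psi$, so we only discuss the convex case where convexity is assumed.

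**(a)** Theorem 4.1(a) gives (i)⇒(ii), and (ii)⇒(iii) is trivial. Assume (iii), and choose $M(z)\in\mathcal G(z)$ for every $z\in U$. Fix $\varepsilon>0$ and a closed ball $W\subset U$ of positive radius. Let $W_N$ be the set of all $y\in W$ such that

$$\|\Psi(z)-\Psi(y)-M(z)(z-y)\|_r\le\varepsilon\|z-y\|\quad\text{for all }z\in U\text{ with }\|z-y\|<1/N.$$

For fixed $z$, both sides are continuous in $y$, and the restriction on $z-y$ is open. Hence $W_N$ is closed. By (iii), these sets cover $W$. Baire's theorem shows that one of them contains an open ball, whose center we call $z$. For small $s$, we use the defining inequality with $y=z+s$ and $y=z-s$. The terms $M(z)s$ cancel in the sum, so

$$\|\Psi(z+s)+\Psi(z-s)-2\Psi(z)\|_r\le2\varepsilon\|s\|.$$

Put $s=tw$ with $\|w\|\le1$. Replacing $F(z\pm tw)$ by $F(z)\pm tF'(z)w$ causes an $L^r$-error $o(t)$, uniformly in $w$. By (2.3), for every measurable $E\subset\Omega$,

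$$c_0t\|\mathbf 1_EA(z)w\|_r\le2\varepsilon t+o(t)+C\|\mathbf 1_E(1+|F(z)|)\|_r.$$

Keep $t$ fixed, take the supremum over $\|w\|\le1$ and $\mu(E)\le\tau$, and let $\tau\downarrow0$. The last term disappears. Dividing by $t$ and letting $t\downarrow0$ gives $D(A(z))\le2\varepsilon/c_0$.

Thus every ball in $U$ contains points at which $D(A(\cdot))$ is arbitrarily small. Since $D(A(\cdot))$ is continuous, it vanishes on $U$.

**(b)** Lemma 4.6 gives (iv)⇒(v). Assume (v). Since (vi) is invariant under positive scaling of $s$, we may take $s$ so small that $y+ts\in U$ and the estimate of order $\beta$ holds for $0<t\le1$. Choose $M_t\in\mathcal G(y+ts)$ and put

$$Q(t)=t^{-1}\big(\Psi(y+ts)-\Psi(y)\big).$$

Then $\|Q(t)-M_ts\|_r\le Ct^\beta$. For $0<t<1$, consistency at $y+ts$ gives

$$(t+\tau)Q(t+\tau)-tQ(t)=\tau M_{t+\tau}s+o(\tau)\quad\text{as }\tau\downarrow0.$$

Equivalently,

$$t\big(Q(t)-Q(t+\tau)\big)=\tau\big(Q(t+\tau)-M_{t+\tau}s\big)+o(\tau).$$

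Consequently,

$$\limsup_{\tau\downarrow0}\tau^{-1}\|Q(t+\tau)-Q(t)\|_r\le Ct^{\beta-1}.$$

For fixed $t'>0$, the continuous function $t\mapsto\|Q(t)-Q(t')\|_r-Ct^\beta/\beta$ therefore has a nonpositive upper right Dini derivative, so it is nonincreasing. It follows that

$$\|Q(t)-Q(t')\|_r\le Ct^\beta/\beta\quad\text{for }0<t'<t<1.$$

By Assumption 3.2, $Q(t)$ differs from $t^{-1}(\psi(u+tF'(y)s)-\psi(u))$ by $O(t^\beta)$ in $L^r$. By dominated convergence, the latter quotient tends to $\psi'(u;F'(y)s)$ in $L^r$. Letting $t'\downarrow0$ and using (2.1), we obtain (vi).

Now suppose that the additional conditions hold. For almost all $\omega$, the function $\rho_B(u(\omega),\cdot)$ is either zero or the difference of a convex and an affine function. Hence $g(\omega,h)=\rho_B(u(\omega),2h)$ is convex and Lipschitz of rank $4L$. By (2.2), it is a majorant. Theorem 4.1(b) gives (vi)⇒(iv).

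**(c)** If (4.2) holds with $b=\beta<\alpha$, then Theorem 4.1(c) gives (iv). It remains to derive (4.2) from (vi). Put $\lambda=c_2/c_1$ and $t_j=c_1/(\tau\lambda^j)$. The set $\{|As|>\tau d\}$ is the union of the sets

$$E_j=\{\tau\lambda^jd<|As|\le\tau\lambda^{j+1}d\},\qquad j\ge0.$$

On $E_j$ we have $c_1d<|t_jAs|\le c_2d$, so exactness gives

$$c_3d\le\rho_B(u,t_jAs)+\rho_B(u,-t_jAs).$$

Applying (vi) to $s$ and $-s$, we obtain, for large $\tau$,

$$H_s(\tau)\lesssim\sum_{j\ge0}t_j^{(1+\beta)r}\lesssim\tau^{-(1+\beta)r}.\qquad∎$$

## 5. Explicit orders of semismoothness

We now verify (4.2) from information on the range of $A$ and on the sets $\{d\le\varepsilon\}$. The localized decrease condition is

$$\mu(\{d\le\varepsilon\}\cap B_R)\le C\varepsilon^\gamma R^{n-c}\quad\text{for all }\varepsilon>0\text{ and all balls }B_R,\tag{5.1}$$

where $\gamma>0$ and $0<c\le n$. For $c=n$ this is the usual global condition. In general, $c$ acts as the codimension of the set near which $d$ is small.

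**Theorem 5.1.** *Let Assumption 3.1 hold and let $d$ be an $\alpha$-radius at $y$.*

(a) *If $A\in\mathcal L(Y,L^q(\Omega)^m)$ with $r<q\le\infty$, and* (5.1) *holds with $c=n$, then* (4.2) *holds with $b=b_L$.*

(b) *Let* (5.1) *hold, and let $A\in\mathcal L(Y,H^{k,p}(\Omega)^m)$, where $1<p<\infty$, $0<k\le n/p$, and $1/r>1/p-k/n$. Define*

$$b=\min\{b_c,b_n\},\qquad b_j=\frac{j/r-\kappa_j}{\theta+\kappa_j},\qquad\kappa_j=\Big(\frac jp-k\Big)_+,\qquad\theta=\frac c\gamma.\tag{5.2}$$

*Then $b>0$. If $c\ne kp$, then* (4.2) *holds with this $b$. If $c=kp$, it holds with every smaller exponent.*

*In both cases, $\Psi$ is semismooth at $y$ of every order $\beta<\min\{\alpha,b\}$ for which Assumption 3.2 holds. The value $\beta=\min\{\alpha,b\}$ is included if $\alpha\ne b$ and, in case* (b), *$c\ne kp$.*

**Remark 5.2.** The exponent $\beta$ in (1.4) satisfies $\beta\le b_L$ and $\beta<\alpha$. By Example 3.6(d) and Remark 4.3, part (a) therefore contains [12, Thm. 5.2(b)].

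To compare (b) with (a), let $kp<n$, and let $q=n/\kappa_n$ be the Sobolev exponent. We can write

$$b_j=\frac{1/r-\kappa_j/j}{c/(j\gamma)+\kappa_j/j}.\tag{5.3}$$

For $c=n$ this gives $b=b_L$. For $c<n$ we have $\kappa_c/c<\kappa_n/n=1/q$, so both $b_c$ and $b_n$ are *strictly larger* than $b_L$.

**Example 5.3 (Regular zero sets).** Let $n\ge2$, $\psi(x)=x_+$, and $F(y)=u_0+y$. Suppose that $u=F(y)$ extends to a $C^1$-function on $\mathbb R^n$ whose gradient does not vanish on $\{u=0\}\cap\bar\Omega$. Then (5.1) holds with $\gamma=c=1$. For small $\varepsilon$, cover this zero set by finitely many cubes on each of which one partial derivative stays away from zero, and use Fubini's theorem. For larger $\varepsilon$, use $\mu(\Omega\cap B_R)\lesssim R^{n-1}$.

Since $\alpha$ is arbitrary here, $\Psi:H^{1,p}(\Omega)\to L^r(\Omega)$ has at $y$ the order

$$\min\Big\{\frac1r,\ \frac pr+\frac pn-1\Big\},$$

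provided that $1<p\le n$ and $1/r>1/p-1/n$. For $p=r=2$ the comparison is as follows.

| | $n=2$ | $n=3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|---|
| Limit $b_L$ of the $L^q$ theory | $<1/2$ | $2/7$ | $1/5$ | $2/(3n-2)$ |
| Theorem 5.1(b) | $1/2$ | $1/2$ | $1/2$ | $2/n$ |

### 5.1. Proof of Theorem 5.1

Call a pair $(a,q)\in[0,\infty)^2$ *admissible* if

$$\mu(\{d\le\varepsilon\}\cap\{|As|>\lambda\})\lesssim\varepsilon^a\lambda^{-q}\quad\text{for all }\varepsilon,\lambda>0,\ \|s\|\le1.$$

It suffices to prove (4.2) for $\|s\|\le1$. Splitting according to $2^{j-1}<d\le2^j$ gives

$$H_s(\tau)\le\sum_{j\in\mathbb Z}2^{jr}\mu\big(\{d\le2^j\}\cap\{|As|>\tau2^{j-1}\}\big).\tag{5.4}$$

**Lemma 5.4.** *Let $(a_0,q_0)$ and $(a_1,q_1)$ be admissible, and let $e_i=r+a_i-q_i$ satisfy $e_0>0>e_1$. If the segment between the two pairs meets the line $q=r+a$ at $(br,(1+b)r)$, then* (4.2) *holds with this $b$.*

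*Proof.* The $j$th term of (5.4) is at most $C\min_i2^{je_i}\tau^{-q_i}$. Choose $\varepsilon_0>0$ with $\varepsilon_0^{e_0}\tau^{-q_0}=\varepsilon_0^{e_1}\tau^{-q_1}$. Use the first bound for $2^j\le\varepsilon_0$ and the second one otherwise. Both series are geometric, so their sum is at most a constant times this common value.

Choose $\vartheta\in(0,1)$ with $(1-\vartheta)e_0+\vartheta e_1=0$. The common value equals the corresponding weighted geometric mean, which is $\tau^{-(1-\vartheta)q_0-\vartheta q_1}=\tau^{-(1+b)r}$. ∎

The next lemma supplies an admissible pair that the $L^q$-norm does not detect. Its proof follows the weak-type argument for trace inequalities in [1].

**Lemma 5.5.** *Let* (5.1) *hold, and let $1<p<\infty$, $0<kp<n$, and $c\ne kp$. Put $\kappa=n/p-k$ and*

$$(a_1,q_1)=\begin{cases}(\gamma,\ (n-c)/\kappa)&\text{if }c<kp,\\ (\gamma kp/c,\ p)&\text{if }c>kp.\end{cases}$$

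*Then $q_1\ge p$ and, for all $\varepsilon>0$ and all measurable $S\subset\mathbb R^n$,*

$$\mu(\{d\le\varepsilon\}\cap S)\lesssim\varepsilon^{a_1}\operatorname{Cap}(S)^{q_1/p}.$$

*Proof.* The inequality $q_1\ge p$ follows from $\kappa p=n-kp$. Let $E=\{d\le\varepsilon\}\cap S$ have positive measure, and let $f\ge0$ satisfy $G_k*f\ge1$ on $S$. Since

$$G_k(x)\lesssim|x|^{k-n}=(n-k)\int_{|x|}^\infty R^{k-n}\frac{dR}R,$$

Fubini's theorem gives

$$\mu(E)\lesssim\int_0^\infty R^{k-n}\int_{\mathbb R^n}f(x)\,\mu(E\cap B_R(x))\,dx\,\frac{dR}R.$$

The function $x\mapsto\mu(E\cap B_R(x))$ has $L^1$-norm $CR^n\mu(E)$. It is bounded by a constant times

$$N(R)=\min\{R^n,\ \varepsilon^\gamma R^{n-c},\ \mu(E)\}.$$

Its norm in the dual space of $L^p$ is therefore at most $C(R^n\mu(E))^{1-1/p}N(R)^{1/p}$. By Hölder's inequality,

$$\mu(E)^{1/p}\lesssim\|f\|_p\int_0^\infty R^{-\kappa}N(R)^{1/p}\frac{dR}R.\tag{5.5}$$

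Suppose that $c<kp$. Use the last two entries of $N(R)$, and split the integral at the point $R_0$ with $\varepsilon^\gamma R_0^{n-c}=\mu(E)$. The powers of $R$ on the two parts are $k-c/p>0$ and $-\kappa<0$. Hence the integral is at most $CR_0^{-\kappa}\mu(E)^{1/p}$. This gives $R_0^\kappa\lesssim\|f\|_p$, that is,

$$\mu(E)\lesssim\varepsilon^\gamma\|f\|_p^{(n-c)/\kappa}.$$

Suppose that $c>kp$. Use the first two entries, and split at $R_0=\varepsilon^{\gamma/c}$. The powers are now $k>0$ and $k-c/p<0$, so the integral is at most $CR_0^k$. This gives

$$\mu(E)\lesssim\varepsilon^{\gamma kp/c}\|f\|_p^p.$$

Taking the infimum over $f$ completes the proof. ∎

*Proof of Theorem 5.1.* Covering $\Omega$ by one ball shows that $V_0=(\gamma,0)$ is admissible in both parts.

**(a)** If $q<\infty$, then $(0,q)$ is admissible by Chebyshev's inequality. The segment from $V_0$ to $(0,q)$ meets the line of Lemma 5.4 where $br/\gamma+(1+b)r/q=1$, that is, at $b=b_L$. If $q=\infty$, the set $\{|As|>\lambda\}$ is null for large $\lambda$. Then $(\gamma,r+\gamma+1)$ is admissible, and Lemma 5.4 gives $b=\gamma/r=b_L$.

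**(b)** We have $b>0$ because $\kappa_c/c\le\kappa_n/n<1/r$.

First let $kp<n$ and $c\ne kp$. For $\|s\|\le1$ there is $f\ge0$ with $\|f\|_p\le C$ and $|As|\le G_k*f$ almost everywhere on $\Omega$. Since

$$\operatorname{Cap}(\{G_k*f>\lambda\})\le\lambda^{-p}\|f\|_p^p,$$

the pair $V_1=(a_1,q_1)$ of Lemma 5.5 is admissible. By Sobolev's embedding, so is $V_2=(0,n/\kappa_n)$.

Consider the lines

$$\Gamma_j=\{(a,q):\ \theta a+\kappa_jq=j\},\qquad j\in\{c,n\}.$$

Substitution shows that $V_0,V_1\in\Gamma_c$ and $V_1,V_2\in\Gamma_n$. Moreover, $\Gamma_j$ meets the line $q=r+a$ at $(b_jr,(1+b_j)r)$. The quantity $e=r+a-q$ is positive at $V_0$ and negative at $V_2$.

If $e(V_1)<0$, then Lemma 5.4, applied to $V_0$ and $V_1$, gives (4.2) with $b_c$. If $e(V_1)>0$, the same lemma, applied to $V_1$ and $V_2$, gives (4.2) with $b_n$. Both exponents are at least $b$.

If $e(V_1)=0$, then $b_c=b_n=b$ and $q_1=r+a_1=(1+b)r$. Put $S_j=\{G_k*f>\tau2^{j-1}\}$. By (5.4), Lemma 5.5, the inequality $q_1\ge p$, and the capacitary inequality (A.1),

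$$H_s(\tau)\lesssim\sum_j\big(2^{jp}\operatorname{Cap}(S_j)\big)^{q_1/p}\le\Big(\sum_j2^{jp}\operatorname{Cap}(S_j)\Big)^{q_1/p}\lesssim\tau^{-q_1}.$$

This is again (4.2).

The remaining cases follow from $H^{k,p}\subset H^{k',p}$ for $k'<k$. If $c<kp=n$, then $b_c=\gamma/r<b_n$, so $b$ does not change when $k$ is lowered slightly. If $c=kp$, we let $k'\uparrow k$ and use the continuity of (5.2) in $k$.

The final assertions follow from Theorem 4.1(c). ∎

### 5.2. Illustrations

**Example 5.6 (Sharpness of (5.2)).** Let the parameters be as in Theorem 5.1(b), with $k$ and $c$ integers. Take $\Omega=(-1,1)^n$, and denote by $\omega^{(j)}$ the first $j$ coordinates of $\omega$. Put

$$Y=W^{k,p}(\Omega),\qquad\psi(x)=x_+,\qquad F(y)=u_0+y,\qquad u_0(\omega)=|\omega^{(c)}|^\theta.$$

At $y=0$ we have $d=u_0$ almost everywhere. The set $\{d\le\varepsilon\}$ lies in a tube of radius $\varepsilon^{1/\theta}$ and codimension $c$, so (5.1) holds with $\gamma=c/\theta$.

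Let $j\in\{c,n\}$, and let $\chi\in C_c^\infty(\mathbb R^j)$ be nonnegative and equal to one on the unit ball. For small $R>0$ define

$$s_R(\omega)=\begin{cases}-2R^\theta\chi(\omega^{(j)}/R)&\text{if }j>kp,\\-2R^\theta&\text{if }j\le kp.\end{cases}$$

Then $\|s_R\|\lesssim R^{\theta+\kappa_j}$. On $\{|\omega^{(j)}|<R\}$ we have $u_0+s_R<0$, so the remainder in (1.2) equals $-u_0$ there. Its norm is therefore at least a positive constant times

$$R^{\theta+j/r}=R^{(\theta+\kappa_j)(1+b_j)}.$$

Hence no order above $b=\min\{b_c,b_n\}$ is possible. By Theorem 4.2(b), no other consistent differential achieves such an order either.

For $c=\theta=1$, the same computation works with $u_0=\omega_1$, using only the half $\omega_1>0$ of the above set. Thus the orders in Example 5.3 are optimal.

## 6. Semismooth Newton method

Let $\Psi(\bar y)=0$. We use the framework of [12, Sec. 6]. There is a Banach space $Y_0\supset Y$ such that, for $y$ near $\bar y$, all $M\in\partial_s\Psi(y)$ extend to isomorphisms $Y_0\to L^r$ with uniformly bounded inverses. There is also a smoothing map $\mathcal S:Y_0\to Y$ with $\|\mathcal S(z)-\bar y\|\le C\|z-\bar y\|_{Y_0}$. The iteration

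$$y_{i+1}=\mathcal S\big(y_i-M_i^{-1}\Psi(y_i)\big),\qquad M_i\in\partial_s\Psi(y_i),$$

then satisfies

$$\|y_{i+1}-\bar y\|\lesssim\|\Psi(y_i)-\Psi(\bar y)-M_i(y_i-\bar y)\|_r.$$

Consequently, it converges locally q-superlinearly under the hypotheses of Theorem 4.1(a) at $\bar y$. It converges with q-order $1+\beta$ under those of Theorem 4.1(b), Theorem 4.1(c), or Theorem 5.1.

For elliptic equations, Lemma 5.5 can also be applied to the test function, which raises the order further. Consider the penalized obstacle problem

$$-\Delta y+\xi\,(y-y_b)_+=f_0\quad\text{in }H^{-1}(\Omega),\tag{6.1}$$

with $\xi>0$, $y_b\in L^2(\Omega)$, and $f_0\in H^{-1}(\Omega)$. By strong monotonicity, it has a unique solution $\bar y\in H_0^1(\Omega)$. Newton's method reads

$$(-\Delta+\xi\zeta_i)(y_{i+1}-y_i)=f_0+\Delta y_i-\xi\,(y_i-y_b)_+,\tag{6.2}$$

where $\zeta_i$ is a measurable selection of $\partial(\cdot)_+(y_i-y_b)$.

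**Theorem 6.1.** *Let $2\le n\le4$, and let $u=\bar y-y_b$ satisfy*

$$\mu(\{0<|u|\le\varepsilon\}\cap B_R)\le C\varepsilon R^{n-1}\quad\text{for all }\varepsilon>0\text{ and all balls }B_R.$$

*Then there is a constant $C'$ such that, for every $y_0\in H_0^1(\Omega)$, the iterates* (6.2) *satisfy*

$$\|y_{i+1}-\bar y\|_{H_0^1}\le C'\|y_i-\bar y\|_{H_0^1}^2.\tag{6.3}$$

*In particular, the method converges locally q-quadratically. For $n\ge5$, the estimate* (6.3) *can fail, even for $y_i$ arbitrarily close to $\bar y$.*

*Proof.* Put $s=y_i-\bar y$ and $\mathcal R=(u+s)_+-u_+-\zeta_is$. Then

$$(-\Delta+\xi\zeta_i)(y_{i+1}-\bar y)=-\xi\mathcal R.$$

Since $0\le\zeta_i\le1$, the operators on the left are uniformly bounded and coercive. Hence $\|y_{i+1}-\bar y\|_{H_0^1}$ is comparable to $\|\mathcal R\|_{H^{-1}}$. Moreover, $\mathcal R=\zeta_iu-u_+$. With the radius $d$ of Example 3.6(b), it follows that $\mathcal R\le0$, that $\mathcal R=0$ outside $\{|s|\ge d\}$, and that $|\mathcal R|\le d$.

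Let $2\le n\le4$. We apply Lemma 5.5 with $p=2$, $c=\gamma=1$, and $k=(n+2)/6$. Then $k\le1$, $1<2k<n$, and $\kappa=(n-1)/3$. Thus $H_0^1(\Omega)\subset H^{k,2}(\Omega)$ and

$$\mu(\{d\le\varepsilon\}\cap S)\lesssim\varepsilon\operatorname{Cap}(S)^{3/2}.\tag{6.4}$$

For $\|w\|_{H_0^1}\le1$, this implies $\mu(\{d\le\varepsilon\}\cap\{|w|>\lambda\})\lesssim\varepsilon\lambda^{-3}$. Therefore, for every measurable $E\subset\{d\le\varepsilon\}$,

$$\int_E|w|\,d\mu\le\int_0^\infty\min\{\mu(E),C\varepsilon\lambda^{-3}\}\,d\lambda\lesssim\varepsilon^{1/3}\mu(E)^{2/3}.\tag{6.5}$$

Choose $f\ge0$ with $|s|\le G_k*f$ and $\|f\|_2\lesssim\|s\|_{H_0^1}$. Set

$$S_j=\{G_k*f>2^{j-1}\},\qquad E_j=\{2^{j-1}<d\le2^j\}\cap S_j.$$

Up to a null set, $\mathcal R$ vanishes outside the union of the $E_j$. By (6.5), (6.4), and (A.1),

$$\int_\Omega|\mathcal Rw|\,d\mu\lesssim\sum_j2^j\,2^{j/3}\big(2^j\operatorname{Cap}(S_j)^{3/2}\big)^{2/3}=\sum_j4^j\operatorname{Cap}(S_j)\lesssim\|s\|_{H_0^1}^2.$$

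This proves (6.3).

For $n\ge5$, take $\Omega=(-1,1)^n$, $y_b=-\omega_1$, and $f_0=\xi(\omega_1)_+$. Then $\bar y=0$ and $u=\omega_1$, so the hypothesis on $u$ holds. With $\chi$ as in Example 5.6 for $j=n$, let $w=\chi(\omega/R)$ and $s=-2Rw$. For small $R$,

$$\|w\|_{H_0^1}\lesssim R^{n/2-1},\qquad\|s\|_{H_0^1}\lesssim R^{n/2},\qquad-\int_\Omega\mathcal Rw\,d\mu\ge\int_{\{|\omega|<R\}}(\omega_1)_+\,d\mu\gtrsim R^{n+1}.$$

Hence $\|\mathcal R\|_{H^{-1}}\gtrsim R^{n/2+2}$. This is incompatible with the bound $O(R^n)$ required by (6.3). ∎

For comparison, let $n=3$. The route through the embeddings $H_0^1\subset L^6$ and $L^{6/5}\subset H^{-1}$ gives only the q-order $1+b_L=11/7$.

## 7. Conclusions and future work

For convex and concave $\psi$, equi-integrability of $PF'(y)$ is the exact substitute for the norm gap on open sets, and changing the generalized differential does not help. For the standard complementarity functions and sufficiently regular $F'$, the order of semismoothness is decided by a condition on single directions. In Sobolev spaces, a localized decrease condition gives exponents beyond the limit of the $L^q$ theory.

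Two questions remain open here. The converses do not cover every semismooth $\psi$, since they use convexity or an exact radius. Also, in the borderline cases $\alpha=b$ and $c=kp$, Theorem 5.1 gives every order below $\min\{\alpha,b\}$ but does not determine the logarithmic factors at the endpoint.

## Appendix. Bessel potentials and capacities

The following facts can be found in [2, Chs. 1, 2, and 7]. Let $1<p<\infty$ and $0<k<n$. The Bessel kernel satisfies $0<G_k(x)\le C|x|^{k-n}$.

The space $H^{k,p}(\Omega)$ consists of the restrictions to $\Omega$ of the functions $G_k*f$, $f\in L^p(\mathbb R^n)$, with the quotient norm. These spaces decrease as $k$ increases. For $kp<n$, the space $H^{k,p}(\Omega)$ embeds into $L^{np/(n-kp)}(\Omega)$. For integer $k$ it contains $W_0^{k,p}(\Omega)$, and it equals $W^{k,p}(\Omega)$ if $\Omega$ is a Lipschitz domain.

The capacity of $S\subset\mathbb R^n$ is

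$$\operatorname{Cap}(S)=\inf\{\|f\|_p^p:\ f\ge0,\ G_k*f\ge1\text{ on }S\}.$$

The capacitary strong type inequality of Maz'ya, Adams, Dahlberg and Hansson [2, Thm. 7.1.1] states that, for $f\ge0$,

$$\int_0^\infty\operatorname{Cap}(\{G_k*f\ge\lambda\})\,\lambda^{p-1}\,d\lambda\le C\|f\|_p^p.$$

By monotonicity of the capacity, it implies, for every $\tau>0$,

$$\sum_{j\in\mathbb Z}2^{jp}\operatorname{Cap}(\{G_k*f>\tau2^{j-1}\})\le C\tau^{-p}\|f\|_p^p.\tag{A.1}$$
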